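\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spanop}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\OPT}{OTP}
\DeclareMathOperator{\EP}{EP}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\idn}[1]{\llbracket #1\rrbracket}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
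\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Short Proof of the Identifiability Criterion\\
for the Optimal Transport Cost on Finite Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse optimal transport (OT) asks what observed optimal plans reveal about
the cost that produced them. On finite spaces, Gonz\'alez-Sanz, Groppe and
Munk answered this by a rank criterion, which is always sufficient for
identifiability and is necessary when the plans reveal the entire optimal
faces. We prove their theorem in a few lines. Necessity follows from one
explicit formula, without sequences, limits or duality, and the same formula
gives the versions with total costs and with symmetric costs. Separately, we
determine the exact dimension of the set of consistent costs with no
assumption on the faces, and show that it is computable in polynomial time.
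\end{abstract}

\section{Introduction}

Matchings in labor, housing or marriage markets are often modeled as
minimizers of a total cost. The matchings can be observed, whereas the cost
usually cannot. Before estimating it, one should know how much of it the data
determine.

Optimal transport (OT) gives this question a precise form. Write
$\idn{N}\defeq\{1,\dots,N\}$. For probability vectors $\mu\in\R^N$ and
$\nu\in\R^M$, let $\Pi(\mu,\nu)$ be the polytope of \emph{plans}, that is, of
nonnegative $N\times M$ matrices with row sums $\mu$ and column sums $\nu$. A
cost matrix $c\in\R^{N\times M}$ has the \emph{total cost}
\[
  \mathcal{T}_c(\mu,\nu)\defeq\min_{\pi\in\Pi(\mu,\nu)}\inner{c}{\pi},
  \qquad \inner{c}{\pi}\defeq\sum_{i,j}c_{i,j}\pi_{i,j},
\]
and the minimizers are its \emph{OT plans}.

The recovery of $c$ from such quantities is called inverse OT \cite{SW}. Much
of the literature uses entropic regularization; see \cite{BLS} for a recent
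treatment with several observed plans. Exact identifiability in the
unregularized finite problem was studied by Gonz\'alez-Sanz, Groppe and Munk
\cite{GGM}, whose setting we adopt. For $k\in\idn{K}$, we are given marginals
$(\mu^{(k)},\nu^{(k)})$ and some of the following data, all generated by one
unknown matrix $c$:
\begin{enumerate}[(i)]
  \item the total cost $\alpha^{(k)}=\mathcal{T}_c(\mu^{(k)},\nu^{(k)})$;
  \item an OT plan $\pi^{(k)}\in\Pi(\mu^{(k)},\nu^{(k)})$;
  \item optimal potentials, i.e., vectors with
  $f^{(k)}_i+g^{(k)}_j\le c_{i,j}$ for all $i,j$ and
  $\inner{f^{(k)}}{\mu^{(k)}}+\inner{g^{(k)}}{\nu^{(k)}}=\alpha^{(k)}$.
\end{enumerate}
A matrix is \emph{consistent} if it could have generated the data, and $c$ is
\emph{identifiable} if no other matrix is consistent.

The central result of \cite{GGM}, which ties identifiability to the optimal
faces, is the rank criterion in its Theorem~2.18. Theorems~2.25, 2.38 and~2.39
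there are variants of it. The proof of necessity in \cite{GGM} perturbs $c$ in
a direction that the observed faces do not detect. It then assumes that an
observed plan loses optimality along a sequence of perturbations, selects
optimizers of the perturbed problems, extracts a convergent subsequence, and
identifies the limit to reach a contradiction. We know of no other proof of
the theorem in the literature. We keep the idea of combining $c$ with an
undetected direction, but write down a consistent combination directly.

The closest other results concern a single linear program. For $K=1$, the
criterion amounts to the classical fact that a face of a polytope and its
normal cone have complementary dimensions; see \cite[Lecture~7]{Ziegler} and,
for inverse linear programming, \cite{TLVS}. The case of a vertex appears in
\cite[Corollary~1]{AGG}, and that of a uniquely optimal plan in
\cite[Proposition~5.4]{PPT}. The stability of the optimal set under small
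changes of the cost is proved, again with sequences, in \cite[Lemma~5]{BBAO}.
We use none of these results. Our one device is itself classical: it is the
ratio test by which the simplex method chooses a step that preserves finitely
many inequalities \cite[Section~3.2]{BT}. The point of this note is that,
applied to costs, it settles the theorem for all $K$ observations at once.

\subsection{Summary of main results}

We keep the names of the scenarios in \cite{GGM}.

\paragraph{Scenario C} When only plans are observed, the consistent costs lie
in the orthogonal complement $V^\perp$ of the directions of the observed
faces. If these are the entire optimal faces, every $x\in V^\perp$ is a
difference $(x+tc)-tc$ of two consistent costs, with an explicit $t$. This is
the proof of the main theorem (Theorem~\ref{thm:plans}).

\paragraph{Scenario D and symmetric costs} Total costs and symmetry restrict
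$c$ to a convex set. The same decomposition works under any such restriction,
so the three variants need only a dimension count (Theorems~\ref{thm:total}
and~\ref{thm:sym}).

\paragraph{Arbitrary plans} Without the assumption on the faces, the rank
criterion can overstate the ambiguity in $c$. Theorem~\ref{thm:exact} gives the
exact dimension in Scenario~C from the data alone. This addition is not needed
for the proofs above.

\subsection{Organization of the Work}

Subsection~\ref{sec:notation} fixes the notation, and
Subsection~\ref{sec:plans} proves the main theorem. Its variants follow in
Subsections~\ref{sec:total} and~\ref{sec:sym}. Subsection~\ref{sec:rest}
records the remaining identifiability criteria of \cite{GGM}, whose proofs were
already direct. Section~\ref{sec:exact} treats arbitrary plans and computation.

\section{Main Results. A Direct Proof of the Rank Criteria}

\subsection{Notation and Preliminary Results}\label{sec:notation}

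For a plan $\pi$, let $\Pi(\pi)$ be the polytope of plans with the same
marginals, $\EP(\pi)$ its set of extreme points, and $\OPT_c(\pi)$ its set of
OT plans for $c$. The support of a matrix is the set of its nonzero positions,
and $\coh$ and $\aff$ denote convex and affine hulls. We need one textbook
fact.

\begin{lemma}\label{lem:ep}
The set $\EP(\pi)$ is finite, and every linear function attains its minimum
over $\Pi(\pi)$ on this set.
\end{lemma}

\begin{proof}
If $v,w\in\EP(\pi)$ have the same support, then $v\pm\eps(w-v)\in\Pi(\pi)$ for
small $\eps>0$, so $v=w$. This gives finiteness. A minimizer of largest
Euclidean norm is extreme: if it lay strictly between two plans, both would be
minimizers and one would have larger norm.
\end{proof}

Let $\C$ be the set of matrices for which $\pi^{(1)},\dots,\pi^{(K)}$ are all
optimal, so that $c\in\C$. By Lemma~\ref{lem:ep}, it is a convex cone given by
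finitely many inequalities:
\begin{equation}\label{eq:cone}
\begin{aligned}
  \C&=\{x\in\R^{N\times M}:\inner{x}{d}\ge0\text{ for all }d\in D\},\\
  D&\defeq\{v-\pi^{(k)}:k\in\idn{K},\ v\in\EP(\pi^{(k)})\}.
\end{aligned}
\end{equation}

As in \cite{GGM}, the criterion is stated in terms of representations
\begin{equation}\label{eq:rep}
  \pi^{(k)}=\sum_{\ell=1}^{L_k}\lambda_{\ell,k}\,u^{(\ell,k)},
  \qquad u^{(\ell,k)}\in\EP(\pi^{(k)}),\quad \lambda_{\ell,k}>0,\quad
  \sum_{\ell=1}^{L_k}\lambda_{\ell,k}=1.
\end{equation}
Any choice of these is allowed. Put
\[
  V\defeq\spanop\{\pi^{(k)}-u^{(\ell,k)}:k\in\idn{K},\ \ell\in\idn{L_k}\}.
\]
The converse statements in \cite{GGM} assume that the entire optimal faces are
revealed:
\begin{equation}\label{eq:OF}\tag{OF}
  \OPT_c(\pi^{(k)})=\coh\{u^{(\ell,k)}:\ell\in\idn{L_k}\}
  \qquad\text{for all }k\in\idn{K}.
\end{equation}

Let $H$ be the space of \emph{shifts} $a\oplus b\defeq[a_i+b_j]_{i,j}$. It has
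dimension $N+M-1$, because $a\oplus b=0$ exactly when $a\equiv s$ and
$b\equiv-s$ for some $s\in\R$. A shift assigns the same cost to all plans with
given marginals, so $H\subseteq\C$. Write $[x]$ for the class of $x$ in
$\SC^{N\times M}\defeq\R^{N\times M}/H$. The cost $c$ is \emph{identifiable in
$\SC^{N\times M}$ up to the span of $S$ linearly independent vectors} if some
$S$-dimensional subspace contains $[x]-[c]$ for all $x\in\C$. Since
$0,c\in\C$, this just says that the subspace contains $(\spanop\C)/H$.

\subsection{Identifiability from Optimal Transport Plans Alone}
\label{sec:plans}

\begin{theorem}[{\cite[Theorem~2.18]{GGM}}]\label{thm:plans}
Let the plans \textup{(ii)} be observed, and define $S$ by
$\dim V=(N-1)(M-1)-S$.
\begin{enumerate}[a)]
  \item We have $\C\subseteq V^\perp$ and $\dim(V^\perp/H)=S$. Thus $c$ is
  identifiable in $\SC^{N\times M}$ up to the span of $S$ linearly independent
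  vectors.
  \item Under \eqref{eq:OF} we have $\spanop\C=V^\perp$. Thus the converse
  holds: identifiability up to the span of $S'$ linearly independent vectors
  forces $\dim V\ge(N-1)(M-1)-S'$, with equality for the least such $S'$.
\end{enumerate}
\end{theorem}

The idea for b) is that a matrix in $V^\perp$ already satisfies the
inequalities in \eqref{eq:cone} that are tight at $c$. Adding a multiple of $c$
repairs the others.

\begin{proof}
a) Let $x\in\C$ and fix $k$. The numbers $\inner{x}{u^{(\ell,k)}-\pi^{(k)}}$
are nonnegative, and their average with the positive weights
$\lambda_{\ell,k}$ is zero. So they all vanish. Hence
$H\subseteq\C\subseteq V^\perp$, and
\[
  \dim(V^\perp/H)=NM-\dim V-(N+M-1)=S.
\]

b) Let $x\in V^\perp$ and put
\begin{equation}\label{eq:t}
  t\defeq\max\Bigl(\{0\}\cup
  \Bigl\{-\frac{\inner{x}{d}}{\inner{c}{d}}:d\in D,\ \inner{c}{d}>0\Bigr\}\Bigr).
\end{equation}
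Take $d=v-\pi^{(k)}\in D$. If $\inner{c}{d}>0$, then $\inner{x+tc}{d}\ge0$ by
\eqref{eq:t}. Otherwise $\inner{c}{d}=0$, so $v$ is optimal for $c$. Then
$d\in V$ by \eqref{eq:OF}, and $\inner{x+tc}{d}=0$. Therefore $x+tc\in\C$, and
$x=(x+tc)-tc\in\spanop\C$.
\end{proof}

\begin{remark}[Comparison with the original proof]
Formula \eqref{eq:t} replaces the whole argument by contradiction in
\cite{GGM}: no optimizer of a perturbed problem is ever considered. The
inclusion $H\subseteq\C$ replaces the separate computation there showing that
$V\cap H=\{0\}$. The marginals may repeat and may have zero entries.
\end{remark}

\begin{remark}[General linear programs]
Transport enters only through the dimension of $H$. The inclusion
$\spanop\C\subseteq V^\perp$, with equality under \eqref{eq:OF}, holds with the
same proof for linear programs over any $K$ polytopes in a common space.
\end{remark}

\subsection{Identifiability from Total Costs and Optimal Transport Plans}
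\label{sec:total}

Normalizing $x+tc$ lets us add any convex information about the cost.

\begin{corollary}\label{cor:convex}
If $Q\subseteq\R^{N\times M}$ is convex and contains $c$, then
$\aff(\C\cap Q)\subseteq\aff(V^\perp\cap Q)$, with equality under
\eqref{eq:OF}.
\end{corollary}

\begin{proof}
The inclusion holds since $\C\subseteq V^\perp$. Under \eqref{eq:OF}, take
$x\in V^\perp\cap Q$ and $t$ from \eqref{eq:t}. Both $c$ and
$y\defeq(x+tc)/(1+t)$ lie in $\C\cap Q$, and $x=(1+t)y-tc$.
\end{proof}

Let $U\defeq\spanop\{u^{(\ell,k)}:k\in\idn{K},\ \ell\in\idn{L_k}\}$.

\begin{theorem}[{\cite[Theorem~2.25]{GGM}}]\label{thm:total}
Let the total costs \textup{(i)} and the plans \textup{(ii)} be observed. If
$\dim U=NM$, then $c$ is identifiable in $\R^{N\times M}$. Under
\eqref{eq:OF}, this condition is also necessary.
\end{theorem}

\begin{proof}
The consistent costs form the set $\C\cap Q_\alpha$, where
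$Q_\alpha\defeq\{x:\inner{x}{\pi^{(k)}}=\alpha^{(k)}\text{ for all }k\}$. By
\eqref{eq:rep}, $U=V+\spanop\{\pi^{(1)},\dots,\pi^{(K)}\}$. Since
$c\in V^\perp\cap Q_\alpha$, it follows that
\begin{equation}\label{eq:slice}
  V^\perp\cap Q_\alpha=c+U^\perp.
\end{equation}
This is a single point exactly when $\dim U=NM$. Now apply
Corollary~\ref{cor:convex}.
\end{proof}

\subsection{Identifiability Under Structural Assumptions on the Cost Matrix}
\label{sec:sym}

Let $N=M$, and let $\Sym_N^0$ be the space of symmetric matrices with zero
diagonal. Put $n\defeq N(N-1)/2$ and
$\sigma(y)\defeq(y_{i,j}+y_{j,i})_{i<j}\in\R^n$.

\begin{theorem}[{\cite[Theorems~2.38 and~2.39]{GGM}}]\label{thm:sym}
Assume that $c\in\Sym_N^0$.
\begin{enumerate}[a)]
  \item Total costs and plans identify $c$ in $\Sym_N^0$ if
  $\dim\sigma(U)=n$. Under \eqref{eq:OF}, this condition is also necessary.
  \item Plans alone identify $c$ in $\Sym_N^0$ up to the span of
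  $n-\dim\sigma(V)$ linearly independent vectors. Under \eqref{eq:OF}, fewer
  vectors do not suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x\in\Sym_N^0$ we have $\inner{x}{y}=\sum_{i<j}x_{i,j}\,\sigma(y)_{i,j}$.
Hence $\dim(\Sym_N^0\cap E^\perp)=n-\dim\sigma(E)$ for every subspace $E$. For
a), use \eqref{eq:slice} and Corollary~\ref{cor:convex} with
$Q=Q_\alpha\cap\Sym_N^0$. For b), use the corollary with $Q=\Sym_N^0$.
\end{proof}

\subsection{Identifiability in the Remaining Scenarios}\label{sec:rest}

The other criteria of \cite{GGM} are read off from a description of the
consistent costs. We recall the arguments for completeness and claim no
simplification of them.

By Lemma~\ref{lem:ep}, a matrix $x$ has total cost $\alpha^{(k)}$ exactly when
$\inner{x}{v}\ge\alpha^{(k)}$ at all extreme points $v$ of
$\Pi(\mu^{(k)},\nu^{(k)})$, with equality at one of them. So in Scenario~A the
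cost is identifiable exactly when these systems, taken over all choices of one
tight extreme point for each $k$, have a single solution between them
\cite[Theorem~2.6]{GGM}. If the plans are also observed, then by
\eqref{eq:rep} the equalities must hold at every $u^{(\ell,k)}$, and only one
system remains \cite[Theorem~2.23]{GGM}.

Observed potentials add the constraints $x\ge f^{(k)}\oplus g^{(k)}$. Given
these, the identity
\begin{equation}\label{eq:slack}
  \inner{x}{\gamma}-\alpha^{(k)}=\inner{x-f^{(k)}\oplus g^{(k)}}{\gamma},
  \qquad\gamma\in\Pi(\mu^{(k)},\nu^{(k)}),
\end{equation}
shows that every plan costs at least $\alpha^{(k)}$, with equality exactly when
$x=f^{(k)}\oplus g^{(k)}$ on its support. Applied to the tight extreme points,
this gives the systems of Scenario~B \cite[Theorem~2.14]{GGM}. Applied to the
observed plans, it shows that full information fixes the entries of $c$ on
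$\bigcup_k\supp\pi^{(k)}$, while any other entry can be increased. So in
Scenario~F, identifiability means that the supports cover all positions
\cite[Theorem~2.36]{GGM}.

In Scenario~E, the plans and the $f^{(k)}$ are observed. By \eqref{eq:slack},
two consistent costs differ on $\supp\pi^{(k)}$ by some $0\oplus b^{(k)}$, and
$b^{(k)}_j=b^{(r)}_j$ whenever the supports of $\pi^{(k)}$ and $\pi^{(r)}$ meet
in column $j$. Suppose that, for some $h$, every position $(i,j)$ lies in a
support joined to $\supp\pi^{(h)}$ by a chain of such meetings in column $j$.
Then the two costs differ by $0\oplus b^{(h)}$ everywhere
\cite[Theorem~2.34]{GGM}.

\section{Extension: The Exact Dimension for Arbitrary Plans}\label{sec:exact}

Condition \eqref{eq:OF} involves the unknown cost, and the definition of $V$
involves extreme points. Both can be avoided. Consider the ways of dividing
the sum of the observed plans among the same marginals,
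\[
  \mathcal{R}\defeq\Bigl\{(\gamma^{(1)},\dots,\gamma^{(K)}):
  \gamma^{(k)}\in\Pi(\pi^{(k)})\text{ for all }k,\quad
  \sum_k\gamma^{(k)}=\sum_k\pi^{(k)}\Bigr\}.
\]
Let $T_k\defeq\bigcup_{\gamma\in\mathcal{R}}\supp\gamma^{(k)}$, which contains
$\supp\pi^{(k)}$. Let $Z(T)$ be the space of matrices with support in $T$ and
zero row and column sums, and put $W\defeq Z(T_1)+\dots+Z(T_K)$.

The set $\mathcal{R}$ consists of the nonnegative three-way tables with given
two-way margins. The largest support of such a table is known as a facial set
in the theory of log-linear models, where it is computed by linear programming
\cite{EFRS,FR}. Here it determines the ambiguity in the cost.

\begin{theorem}\label{thm:exact}
For any observed plans \textup{(ii)}, we have $\spanop\C=W^\perp$. Thus the
least number of linearly independent vectors up to whose span $c$ is
identifiable in $\SC^{N\times M}$ is $(N-1)(M-1)-\dim W$.
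\end{theorem}

Only here do we use Farkas' lemma \cite[Section~4.6]{BT}: if $D$ is finite and
$\inner{x}{z}\ge0$ for every $x$ with $\inner{x}{d}\ge0$ for all $d\in D$, then
$z$ is a nonnegative combination of elements of $D$.

\begin{proof}
We show that $\C^\perp=W$. Averaging finitely many elements of $\mathcal{R}$
gives $\gamma\in\mathcal{R}$ with $\supp\gamma^{(k)}=T_k$ for all $k$. Let
$x\in\C$. The numbers $\inner{x}{\gamma^{(k)}-\pi^{(k)}}$ are nonnegative and
sum to zero, so each $\gamma^{(k)}$ is optimal for $x$. For $z\in Z(T_k)$ and
small $\eps>0$, both $\gamma^{(k)}\pm\eps z$ lie in $\Pi(\pi^{(k)})$, so
$\inner{x}{z}=0$. Hence $W\subseteq\C^\perp$.

Conversely, let $z\in\C^\perp$. Apply Farkas' lemma to $z$ and to $-z$, with
$D$ from \eqref{eq:cone}, and group the terms by $k$. This gives
$z=\sum_kp^{(k)}$ and $-z=\sum_kq^{(k)}$, where $p^{(k)}$ and $q^{(k)}$ have
zero row and column sums and are nonnegative outside $\supp\pi^{(k)}$. For
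small $\eps>0$, the matrices $\pi^{(k)}+\eps(p^{(k)}+q^{(k)})$ therefore form
an element of $\mathcal{R}$. Outside $\supp\pi^{(k)}$, the $k$-th of them is
positive wherever $p^{(k)}$ is nonzero. So $p^{(k)}\in Z(T_k)$, and $z\in W$.
The dimension count is the one in Theorem~\ref{thm:plans}.
\end{proof}

\begin{remark}[Computational complexity]
A position $(i,j)$ belongs to $T_k$ exactly when the maximum of
$\gamma^{(k)}_{i,j}$ over $\mathcal{R}$ is positive. So $W$ is obtained from
$KNM$ linear programs in $KNM$ variables, followed by Gaussian elimination.
For rational plans this takes polynomial time, whereas the procedure in
\cite[Remark~2.22]{GGM} lists extreme points, of which there can be
exponentially many. Under \eqref{eq:OF}, elimination alone suffices. Indeed,
for $\gamma\in\mathcal{R}$ each $\gamma^{(k)}$ is optimal for $c$, hence a
convex combination of the $u^{(\ell,k)}$, and so $T_k=\supp\pi^{(k)}$.
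\end{remark}

We close with an example in which Theorem~\ref{thm:exact} gives
identifiability and Theorem~\ref{thm:plans} does not.

\begin{example}
Let $N=M=K=2$ and
\[
  \pi^{(1)}=\begin{bmatrix}1/2&0\\0&1/2\end{bmatrix},\qquad
  \pi^{(2)}=\begin{bmatrix}0&1/3\\2/3&0\end{bmatrix},\qquad
  z=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
Both plans are extreme points, so $V=\{0\}$ and Theorem~\ref{thm:plans} leaves
$S=1$ direction open. But $(\pi^{(1)}-z/4,\ \pi^{(2)}+z/4)\in\mathcal{R}$ has
only positive entries. Hence $W=\spanop\{z\}$, and $c$ is identifiable in
$\SC^{2\times2}$: it must be a shift.
\end{example}

\end{document}
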